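# Short Proofs Relating Bounded and Exact Query Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two theorems of Castro, which refine a result of Gavaldà, transfer polynomial learnability between the bounded and the exact models of query learning. We give short proofs of both, for query complexity and for running time. The passage from bounded to exact learning needs no version space: the learner tries all strings in a fixed order. The converse is a single simulation, run in parallel if the learner needs the exact length of its target. We also state the assumptions that the original proofs use tacitly, and show that the theorems fail without them.

## 1 Introduction

In Angluin's exact model [1], a learner questions a teacher until it can name an unknown concept. In Watanabe's bounded model [7], the learner receives a number $n$ and needs to be right only on words of length at most $n$.

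Gavaldà [4] compared the two models, and Castro [3] gave a detailed version of that comparison in two theorems. Castro's note is the closest earlier work, and we know [4] only through it. Our Theorems 3 and 5 keep his numbering.

Theorem 3 turns a bounded learner into an exact one by running it with larger and larger bounds. The difficulty is termination, because the teacher may supply ever longer counterexamples. Castro handles this by searching the version space, after each stage, for the first short hypothesis consistent with all previous answers. We keep his stages and remove the version space. Stage $n$ simply tries the $n$-th string, so termination is immediate and nothing but a counter passes between stages. This is our main simplification. Enumeration as a learning method goes back to Gold [5], and it is an old observation that long counterexamples can pay for an exhaustive search (see [2, 6]).

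Theorem 5 is the converse. We use Castro's idea of letting the exact learner learn the truncated target, with standard dovetailing in place of his stages, and under a weaker hypothesis on the class.

Read literally, for arbitrary protocols, both statements in [3] are false. We prove them with the provisos that the original arguments also need. Section 3.3, which the two proofs do not use, contains the counterexamples.

## 2 Representation Classes

Concepts are subsets of $\{0,1\}^\star$. Fix an alphabet $\Sigma\supseteq\{0,1\}$. A *representation class* consists of a language $R\subseteq\Sigma^\star$ and a map $\phi$ from $R$ to concepts, such that both $r\in R$ and $x\in\phi(r)$ can be decided in polynomial time. It defines the concept class $C=\phi(R)$. We often identify $r$ with $\phi(r)$.

The *length* $l(c)$ of $c\in C$ is that of its shortest representation. We write $c_n=c\cap\{0,1\}^{\le n}$ and $C_n=\{c_n\mid c\in C\}$, and $\oplus$ for symmetric difference. Numerical inputs are unary, and polynomials have nonnegative integer coefficients.

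## 3 Query Learning

Let $c\in C$ be the target. Hypotheses come from a representation class $H$ that extends $C$. A *membership* query asks whether a word is in $c$. *Equivalence*, *subset* and *superset* queries with $h\in H$ ask whether $h=c$, $h\subseteq c$ and $h\supseteq c$. The answer is YES or a counterexample, taken from $h\oplus c$, $h\setminus c$ and $c\setminus h$ respectively. A *restricted equivalence* query receives only YES or NO. We call these five types, which are the ones listed in [3], *standard*.

In general, a *protocol* specifies a set of queries, recognizable in polynomial time, and the answers admissible for each query and target. A run of a learner, finished or not, is *legal* for $c$ if its input is correct for $c$ and all answers so far are admissible for $c$. A learner's guarantees apply to all its legal runs.

### 3.1 Exact Learning

At any moment of a run, $m$ denotes the length of the longest counterexample received, with $m=0$ if there is none.

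**Definition 1** *The class $C$ is* query learnable *under a protocol $P$ if there are an algorithm $A$ and a polynomial $q$ as follows. For every target $c\in C$ and every teacher giving admissible answers, $A$ on input $l=l(c)$ halts with a hypothesis equal to $c$, and at every moment the number and the lengths of its queries are at most $q(l,m)$. If its running time obeys the same bound, $C$ is* learnable.

### 3.2 Bounded Learning

An *$n$-bounded teacher* takes into account only $c_n$. It answers a standard query as above, with $c_n$ and $h_n$ in place of $c$ and $h$. It is asked membership queries only on words of length at most $n$.

**Definition 2** *The class $C$ is* query bounded learnable *under $P$ if there are an algorithm $B$ and a polynomial $p$ as follows. For every $c\in C$, every $n$ and every $n$-bounded teacher for $c$, $B$ on input $(l,n)$ with $l=l(c)$ outputs some $h\in H$ with $h_n=c_n$, and the number and the lengths of its queries are at most $p(l,n)$. If its running time obeys the same bound, $C$ is* bounded learnable.

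The two kinds of teacher are linked by the following property.

> $(\ast)$ For a query of a bounded learner, other than a restricted equivalence, each answer of an unbounded teacher either is a counterexample longer than $n$ or is admissible for an $n$-bounded teacher.

Every protocol made of standard queries satisfies $(\ast)$, since truncation preserves equalities, inclusions and the status of short words. For other queries, [3] describes bounded teachers only informally, and its simulation relies on $(\ast)$ as ours does.

To *test* a hypothesis is to submit it as an equivalence query, or as a restricted one if only those are available. When time is not bounded, a learner's output $h$ may be too long to test. In the query versions we therefore first replace it by a shortest $r\in R$ that agrees with $h$ on $\{0,1\}^{\le n}$. If $h_n=c_n$, exhaustive search finds such an $r$, and $|r|\le l(c)$.

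**Theorem 3** *Let $P$ be a protocol that includes equivalence queries and satisfies $(\ast)$. Every class that is query bounded learnable (resp. bounded learnable) under $P$ is query learnable (resp. learnable) under $P$.*

**Proof** Let $B$ be the bounded learner and $p$ its polynomial. We may assume that $B$ asks no restricted equivalence queries, since it can ask full ones and ignore the counterexamples. List $\Sigma^\star$ as $\sigma(0),\sigma(1),\dots$ in length-lexicographic order, so that $|\sigma(n)|\le n$. The exact learner runs stages $n=0,1,2,\dots$ and halts with the first hypothesis that gets YES to an equivalence query.

> *Stage $n$.* Test $\sigma(n)$ if it is in $R$. Then run $B(l,n)$ with the teacher and test its output. Leave the stage as soon as a counterexample longer than $n$ arrives.

Until such a counterexample arrives, the run of $B$ is legal by $(\ast)$. So it costs at most $p(l,n)$, and its output has no counterexample of length at most $n$. Hence every stage ends, either with success or with a counterexample longer than $n$.

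Some $\sigma(n)$ represents the target, so the learner halts. Throughout stage $n$ we have $n\le m$. Thus at any moment at most $m+1$ stages have begun, each of cost polynomial in $l$ and $m$. $\square$

The proof in [3] has to store the answers and search for a short hypothesis consistent with them in polynomial time. Its termination rests on that search eventually reaching the target. None of these steps is needed here. This also removes an obstacle: checking consistency with a YES to a subset query means deciding an inclusion between concepts, which is undecidable for classes such as context-free grammars.

For the converse, a bounded teacher must be able to imitate an unbounded teacher for $c_n$. The following notion is Castro's.

**Definition 4** *A protocol is* closed *if there is a polynomial time map $f$ from queries to queries with this property. For each query $Q$ other than a (restricted) equivalence, any answer of an $n$-bounded teacher to $f(Q)$ can be converted in polynomial time into an answer to $Q$ that is admissible for an unbounded teacher with target $c_n$.*

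As in [3], where a simulated run on input $k$ is charged $q(k,n)$, the answers involved are understood to be short. We only need a polynomial $s(n)\ge n$ bounding their lengths. Protocols made of standard queries other than subset are closed: answer NO to membership queries longer than $n$, and forward everything else.

**Theorem 5** *Let $P$ be closed. Suppose that $C_n\subseteq C$ and $l(c_n)\le b(l(c),n)$ for all $c\in C$ and all $n$, where $b$ is a polynomial. Let $A$ witness that $C$ is query learnable (resp. learnable) under $P$, and assume one of the following:*

*(a) the guarantees of $A$ hold whenever its input is an upper bound on the length of the target;*

*(b) $P$ includes equivalence or restricted equivalence queries.*

*Then $C$ is query bounded learnable (resp. bounded learnable) under $P$.*

**Proof** Let $q$ be the polynomial of $A$ and put $t=b(l,n)$. The bounded learner $B$ forwards the (restricted) equivalence queries of $A$, and halts with the first hypothesis that gets YES to one of them. It answers other queries through Definition 4. Since $h_n\oplus c_n\subseteq h\oplus c_n$, every answer passed to $A$ is admissible for the unbounded target $c_n$.

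In case (a), $B$ runs $A(t)$, which identifies $c_n$ at cost at most $q(t,s(n))$.

In case (b), $B$ runs copies $A(0),\dots,A(t)$, one step of each in turn, and each copy ends by testing its output. Put $K=q(t,s(n))+l+1$. A copy is dropped if it attempts more than $K$ queries, a query longer than $K$, or an ill-formed query. So $B$ asks at most $(t+1)K$ queries, each of polynomial length. The copy $A(l(c_n))$ runs legally and is never dropped, so it obtains a YES unless another copy does so first. If $A$ runs in polynomial time, this takes polynomially many turns. $\square$

Condition (b) is implicit in [3], where a YES to a (restricted) equivalence query is the only way in which the simulation recognizes success. Also, [3] assumes the stronger bound $l(c_n)\le b(l(c))$. That bound leaves each concept finitely many truncations, so it forces all concepts to be finite. Allowing $b$ to depend on $n$ admits deterministic finite automata.

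### 3.3 Limits of the Theorems

Among the closed protocols named in [3], those not covered by (b) consist of membership queries, superset queries, or both. For them the query version needs no proviso.

**Proposition 6** *For these three protocols, the query version of Theorem 5 holds without (a) or (b).*

**Proof** Compute $V=\{\phi(r)_n\mid r\in R,\ |r|\le l\}$. This family contains $c_n$, and each $d\in V$ has $l(d)\le t$. Run the copies as in case (b), without tests. Delete from $V$ every set contradicted by an answer of the bounded teacher.

If $d$ is never deleted, the copy $A(l(d))$ runs legally for $d$ and outputs $d$. So eventually every set left in $V$ is the truncation of some output, and at most $t+1$ sets are left. Stop the copies at that point.

While two sets are left, name them $d,d'$ so that $d'\not\subseteq d$. Ask a membership query with a word of $d'\setminus d$, or a superset query with an $r$ such that $|r|\le l$ and $\phi(r)_n=d$. Any answer deletes $d$ or $d'$. After at most $t$ such queries only $c_n$ remains. $\square$

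For closed protocols in general, a proviso is necessary.

**Example 7** Let $C=H$ consist of $\emptyset$ and $\{1,00\}$, both of length 1, and $\{1\}$, of length 2. This class is closed under truncation. Allow only the membership query on $00$, which is a closed protocol. The length and this one query identify the target, so $C$ is learnable. But a bounded learner with $l=n=1$ cannot distinguish the targets $\emptyset$ and $\{1,00\}$, whose truncations differ. So both versions of Theorem 5 fail without (a) or (b).

Unless $\mathrm{P}=\mathrm{NP}$, the time version without (a) or (b) fails even for the full membership protocol.

**Example 8** Let $F$ range over binary words that are empty or end in 1, and put $k=|F|$. Read $F$ as a Boolean formula on at most $k$ variables, with ill-formed words counted as unsatisfiable. Put
$$T_F=\{0^i\mid \text{bit } i \text{ of } F \text{ is } 1\},\qquad S_F=\{1x\mid x\in\{0,1\}^k \text{ satisfies } F\}.$$
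Let $C$ consist of the concepts $T_F$ and $U_F=T_F\cup S_F\cup\{1^{k+2}\}$, represented by $FF00$ and $FF01$, and $T_F\cup S_F$, represented by $FF000$. Then $C_n\subseteq C$ and $l(c_n)\le l(c)+1$.

An exact learner obtains $k$ from $l$ and reads $F$ with $k$ membership queries. The parity of $l$ and a query on $1^{k+2}$ then determine the target.

Now run a polynomial time bounded learner on input $(2k+2,k+1)$, answering according to $T_F$. If $F$ is satisfiable, the learner must query a word of $S_F$. Otherwise its run would also be legal for $U_F$, which has a different truncation. This decides satisfiability in polynomial time.

Finally, $(\ast)$ cannot be omitted from Theorem 3. We use an adversary argument in the style of [1].

**Example 9** Let $P$ consist of equivalence queries and of subset queries answered only by YES or NO. Let $C$ consist of the concepts $c^w=\{0,1\}^{|w|}\setminus\{w\}$, each represented by the nonempty word $w$. Let $H$ also contain the infinite sets $u\{0,1\}^j\cup\{0^i\mid i\ge e\}$, with $u$ nonempty and $j,e$ written in unary.

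This class is bounded learnable. If $n<l$, any $c^w$ with $|w|=l$ is a correct output. If $n\ge l$, the subset query with $j=l-|u|$ and $e=n+1$ gets NO exactly when $u$ is a prefix of $w$, so $l$ queries find $w$.

In the exact model, fix $l\ge2$. Every hypothesis omits some word of length $l$. The teacher returns such a word to each equivalence query and NO to each subset query. Each answer excludes at most one of the $2^l$ targets, and $m\le l$ throughout. So $C$ is not query learnable.

## 4 Conclusions

Both transfers follow one rule: run the given learner for each value of the parameter that is not known, and stop when a hypothesis is accepted. In Theorem 5 the parameter is $l(c_n)$, which has polynomially many possible values. In Theorem 3 it is $n$. There the counterexamples pay for each new value, and a fixed enumeration guarantees termination.

In particular, let a protocol be made of equivalence queries and any of membership, superset and restricted equivalence queries. For classes that satisfy the hypotheses of Theorem 5, the two models then have the same polynomial learnability, both in queries and in time.
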